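\documentclass[11pt]{report}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\FF}{\mathbb F}
\newcommand{\MMM}{\mathcal M}
\newcommand{\NNN}{\mathcal N}
\newcommand{\AAA}{\mathcal A}
\newcommand{\SSS}{\mathcal S}
\newcommand{\In}{\operatorname{In}}
\newcommand{\Out}{\operatorname{Out}}

\title{On Matroidal Networks: A Short Proof of the\\ Scalar-linear Solvability Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question in network coding is which networks can meet their demands by taking linear combinations of single field elements. By results of Dougherty, Freiling and Zeger and of Kim and M\'edard, a finite acyclic network has such a solution over some finite field of characteristic $p$ exactly when it is matroidal with respect to a matroid representable over some finite field of characteristic $p$.

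We give a simpler proof of this theorem, covering both directions and the requirement that the field be at least as large as the alphabet. Earlier proofs normalize a representation of the matroid until its columns are global coding vectors. We leave the representation as it is. The linear relations among its columns serve as the code, and applying a linear map to these relations shows that the code is correct. This removes the normal form, the dummy messages, the passage between local and global codes, and the lemma on field extensions.
\end{abstract}

\chapter{Introduction}

In network coding, a node may combine the symbols it receives before sending them on. Two constraints govern any such scheme: the messages are independent, and whatever leaves a node depends on what enters it. Matroidal networks express these constraints through the rank function of a matroid. The main theorem on matroidal networks in Kim's thesis~\cite{kim:thesis} says that, for matroids representable over finite fields, they characterize scalar-linear solvability. In this paper, we prove that theorem directly from the definitions.

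\section{Network Coding Model}

Our model is the scalar-linear case of the one in \cite{dfz,kim:thesis}.

\begin{definition}[Network]
A {\em network} $\NNN=(\nu,\epsilon,\mu,\AAA,S,R)$ consists of a finite acyclic directed multigraph with nodes $\nu$ and edges $\epsilon$, a finite set $\mu$ of messages, a finite alphabet $\AAA$ with $|\AAA|\geq 2$, and maps $S,R:\nu\to 2^\mu$. Node $x$ {\em generates} the messages in $S(x)$ and {\em demands} those in $R(x)$.
\end{definition}

We write $\In(x)$ for $S(x)$ together with the edges entering $x$, and $\Out(x)$ for $R(x)$ together with the edges leaving $x$. No restriction is placed on the pattern of sources and demands.

\begin{definition}[Scalar-linear Code and Solution]
Let $K$ be a finite field with $|K|\geq|\AAA|$. A {\em scalar-linear code} over $K$ is a choice of coefficients $c_x(z,y)\in K$ for all $x\in\nu$, $z\in\Out(x)$ and $y\in\In(x)$. Given a {\em message assignment} $a:\mu\to K$, the {\em symbol function} $s_a:\mu\cup\epsilon\to K$ is the function that equals $a$ on $\mu$ and satisfies
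\[
s_a(e)=\sum_{y\in\In(x)}c_x(e,y)\,s_a(y)
\]
whenever edge $e$ leaves node $x$. Since there are no cycles, this recursion determines exactly one function. The code is a {\em solution} if
\[
a(m)=\sum_{y\in\In(x)}c_x(m,y)\,s_a(y)
\]
for all $a$, all $x\in\nu$ and all $m\in R(x)$. When a solution exists, $\NNN$ is {\em scalar-linearly solvable} over $K$.
\end{definition}

\section{Previous Works}

Network coding began with Ahlswede et al.~\cite{ahlswede}, and Koetter and M\'edard~\cite{koetter} gave an algebraic formulation of scalar-linear solvability. Dougherty et al.~\cite{dfz} introduced matroidal networks. They showed that a scalar-linear solution makes a network matroidal with respect to the matroid of its {\em global coding vectors}, the vectors that express each symbol in terms of the messages.

Kim and M\'edard~\cite{kim:medard} proved the converse. The thesis~\cite[Chapter~2]{kim:thesis} contains the full argument and the statement for a fixed characteristic. It first shows that codes can equivalently be described by global coding vectors, and that enlarging the field does not change the matroid of a matrix. It then deletes redundant rows of the representation, completes the message columns to a basis and row reduces. Finally, it adds dummy messages for the extra basis vectors, solves the enlarged network and removes them again.

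Muralidharan and Rajan~\cite{mr:fractional,mr:index} extended the theorem to fractional linear codes and discrete polymatroids, and stated the scalar case over a fixed field~\cite[Corollary~1]{mr:fractional}. Their proof has no dummy messages. In their place, an induction over the edges shows that the message columns span all the columns in use, and the representation is then multiplied by the inverse of the message block. Gupta and Rajan~\cite{gupta} treated receivers that demand linear functions of the messages, again with a normal form and dummy messages.

We also draw on some familiar ideas. Regarding the symbols in a network as a solution of local linear equations goes back at least to \cite{koetter}; such solutions are the global sections in the work of Ghrist and Hiraoka~\cite{ghrist}. Passing unit vectors through a code is the packet header technique of Chou et al.~\cite{chou}. Connelly and Zeger~\cite[Lemma~1.2]{connelly} observed that the coefficients of a linear solution can be reused over other modules.

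\section{Our Results}

The theorem is due to \cite{dfz,kim:medard,kim:thesis}, and our contribution is its proof. Chapter~\ref{chapter:matroidal} establishes the following for every network in the above model:
\begin{enumerate}
\item If the network is matroidal with respect to a matroid representable over a finite field $F$, then it is scalar-linearly solvable over every finite field $K\supseteq F$ with $|K|\geq|\AAA|$ (Theorem~\ref{thm:converse}). Each node reads its coefficients from its own columns of the given representation.
\item If the network is scalar-linearly solvable over $K$, then it is matroidal with respect to a $K$-representable matroid (Theorem~\ref{thm:forward}).
\item Hence the characterization holds, with or without a prescribed characteristic (Theorem~\ref{thm:main}).
\end{enumerate}
The simplification lies mainly in the first item. None of the works cited above is used in the proofs. The results of \cite{kim:thesis} on capacity regions are independent of this theorem, and we do not treat them.

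\chapter{Matroidal Networks and Node Equations}\label{chapter:matroidal}

In this chapter, we prove the characterization. The idea is that a working code and a matroid representation satisfy the same linear equations, the first in scalars and the second in vectors. A linear map takes us from vectors to scalars, and listing scalars as coordinates takes us back.

\section{Definitions}

\begin{definition}[Node Equations]
The {\em node equations} of the coefficients $c_x(z,y)$ are
\begin{equation}\label{eq:node}
u(z)=\sum_{y\in\In(x)}c_x(z,y)\,u(y),\qquad x\in\nu,\ z\in\Out(x).
\end{equation}
The unknown $u$ is a function on $\mu\cup\epsilon$ whose values may be scalars or vectors. An empty sum is zero.
\end{definition}

These equations let us restate the definition of a solution.

\begin{proposition}\label{prop:extend}
A scalar-linear code over $K$ is a solution if and only if every $a:\mu\to K$ extends to a function $u:\mu\cup\epsilon\to K$ satisfying \eqref{eq:node}.
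\end{proposition}
\begin{proof}
For an extension $u$ of $a$, the equations in which $z$ is an edge say that $u=s_a$. The equations in which $z$ is a message then say that each demand is decoded correctly.
\end{proof}

\section{Matroidal Networks}

Only representable matroids occur below; the general theory can be found in \cite{oxley}.

\begin{definition}[Representable Matroid]
A matroid $\MMM$ on a finite set $\SSS$ is {\em representable over a field $F$} if there are vectors $A_i\in F^d$, $i\in\SSS$, such that $X\subseteq\SSS$ is independent exactly when the family $(A_i)_{i\in X}$ is linearly independent. The {\em rank} $r(X)$ is then the dimension of the span of that family. We call the $A_i$ the {\em columns} of the representation.
\end{definition}

\begin{definition}[Matroidal Network \cite{dfz}]\label{def:matroidal}
A network $\NNN$ is {\em matroidal} with respect to $\MMM$ if some map $f:\mu\cup\epsilon\to\SSS$ has the following properties:
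\begin{enumerate}
\item distinct messages have distinct images;
\item $f(\mu)$ is independent;
\item at each node $x$, the sets $f(\In(x))$ and $f(\In(x)\cup\Out(x))$ have the same rank.
\end{enumerate}
\end{definition}

\section{Scalar-linear Solvability}

We use two facts of elementary linear algebra. Adding vectors to a finite family preserves its rank exactly when they lie in its span. A linear map on $F^d$ can be given arbitrary values on a linearly independent family (take it to be zero on a complement of the span).

\begin{theorem}\label{thm:converse}
Let $\NNN$ be matroidal with respect to a matroid representable over a finite field $F$. Then $\NNN$ is scalar-linearly solvable over every finite field $K\supseteq F$ with $|K|\geq|\AAA|$.
\end{theorem}
\begin{proof}
Take $f$ as in Definition~\ref{def:matroidal} and put $v(z)=A_{f(z)}\in F^d$. By property~3, $v(\Out(x))$ lies in the span of $v(\In(x))$ at each node $x$. So there are coefficients $c_x(z,y)\in F$ for which $v$ satisfies \eqref{eq:node}. We take them as our code over $K$.

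Let $a:\mu\to K$. By properties~1 and~2, the family $(v(m))_{m\in\mu}$ is linearly independent over $F$, so some $F$-linear map $\lambda:F^d\to K$ has $\lambda(v(m))=a(m)$ for all $m\in\mu$. Then $\lambda\circ v$ extends $a$, and it satisfies \eqref{eq:node} because $v$ does and $\lambda$ is $F$-linear. By Proposition~\ref{prop:extend}, the code is a solution.
\end{proof}

For the other direction, we use the same matroid as Dougherty et al.~\cite{dfz}.

\begin{theorem}\label{thm:forward}
Let $\NNN$ be scalar-linearly solvable over a finite field $K$. Then $\NNN$ is matroidal with respect to a matroid representable over $K$.
\end{theorem}
\begin{proof}
Fix a solution. For each $m\in\mu$, Proposition~\ref{prop:extend} gives a function $u_m$ that satisfies \eqref{eq:node}, is $1$ at $m$ and is $0$ at the other messages. Consider the matroid on $\mu\cup\epsilon$ with columns $v(z)=(u_m(z))_{m\in\mu}\in K^{|\mu|}$, and let $f$ be the identity map. The message columns form the standard basis, which gives properties~1 and~2. The function $v$ satisfies \eqref{eq:node} because each of its coordinates does. Hence $v(\Out(x))$ lies in the span of $v(\In(x))$, which is property~3.
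\end{proof}

Together these give the theorem in the full form stated in \cite[Section~2.4]{kim:thesis}.

\begin{theorem}\label{thm:main}
For every network $\NNN$ and prime $p$, the following are equivalent:
\begin{enumerate}
\item $\NNN$ is scalar-linearly solvable over some finite field of characteristic $p$;
\item $\NNN$ is matroidal with respect to a matroid representable over some finite field of characteristic $p$.
\end{enumerate}
The equivalence also holds with the words ``of characteristic $p$'' removed from both statements.
\end{theorem}
\begin{proof}
The first statement implies the second by Theorem~\ref{thm:forward}. If the second holds over $\FF_q$, apply Theorem~\ref{thm:converse} with $K=\FF_{q^j}$, where $q^j\geq|\AAA|$. For the last claim, let $p$ range over all primes.
\end{proof}

\section{Examples}

The proof of Theorem~\ref{thm:converse} allows any representation and any choice of relations at the nodes. We illustrate this with two examples.

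In the Butterfly network, nodes 1 and 2 generate $m_1$ and $m_2$, node 5 demands $m_2$ and node 6 demands $m_1$. The edges are $(1,3)$, $(2,3)$, $(3,4)$, $(1,5)$, $(4,5)$, $(2,6)$ and $(4,6)$. Represent the uniform matroid $U_{2,3}$ over $\FF_3$ by
\[
A_1=(1,1,0)^{\rm T},\qquad A_2=(0,1,1)^{\rm T},\qquad A_3=(1,0,2)^{\rm T}.
\]
For $i=1,2$, let $f$ send $m_i$ and the edges leaving node $i$ to $i$, and let it send the remaining edges to $3$. These columns cannot be global coding vectors, as they have three coordinates and there are two messages. Nevertheless, the relations
\[
A_3=A_1+2A_2,\qquad A_2=A_1+2A_3,\qquad A_1=A_2+A_3
\]
are correct rules for nodes 3, 5 and 6, respectively, while the other nodes forward their input. In the proof we may take $\lambda(t_1,t_2,t_3)=t_1a(m_1)+t_3a(m_2)$.

Next, suppose that $\NNN$ is matroidal with respect to the graphic matroid of a graph $G$. Orient $G$ and represent an edge from $i$ to $j$ by $\delta_j-\delta_i$, where the $\delta_i$ are unit vectors indexed by the vertices. Property~3 says that, for each $z\in\Out(x)$, some undirected path with edges in $f(\In(x))$ leads from the tail of $f(z)$ to its head. Node $x$ picks any such path and adds one corresponding input for each edge on it, with a minus sign when the edge is traversed backwards. The matching sum of columns telescopes to $A_{f(z)}$. So this one code, with coefficients $0$ and $\pm1$, is a solution over every finite field with at least $|\AAA|$ elements. Here $\lambda$ is a potential on the vertices of $G$, and every transmitted symbol is a potential difference.

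\section{Discussion and Conclusion}

We proved both directions of the characterization from the node equations. The earlier proofs are also elementary, and what we gain is the removal of most of their steps. Table~\ref{table:compare} makes the comparison for the direction from matroids to codes, with the argument of \cite{mr:fractional} restricted to the scalar case.

\begin{table}[h!]
\centering
\small
\caption{Steps in passing from a representation to a solution}
\label{table:compare}
\begin{tabular}{|p{4.6cm}|p{3.5cm}|p{3.7cm}|p{2.1cm}|}
\hline
Step & Kim~\cite{kim:thesis} & Muralidharan and Rajan~\cite{mr:fractional} & Theorem~\ref{thm:converse}\\
\hline\hline
Obtain linear relations & property 3 & property 3 & property 3\\
\hline
Match the dimension to the number of messages & row deletion and dummy messages & restriction to the image of $f$ and induction & not needed\\
\hline
Use the independence of the messages & basis completion and row reduction & inversion of the message block & existence of $\lambda$\\
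\hline
Describe the code by global coding vectors & separate equivalence proof & part of the definition & not needed\\
\hline
Carry the matroid to a larger field & determinant lemma & no alphabet condition in the model & not needed\\
\hline
\end{tabular}
\end{table}

The omitted steps all serve to turn the columns into global coding vectors over the field of the code. But a node needs only the linear relations among its columns, and row operations do not change those relations. The code is therefore already present in the given representation. The map $\lambda$ certifies that it works and never has to be computed. Since $\lambda$ may have a domain of any dimension and take values in any extension of $F$, it also disposes of the surplus coordinates and the size of the alphabet.

\end{document}
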